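# A Square Root Law for Shunting with Random Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VEHICLE POSITIONING PROBLEM (VPP) asks how to park $n$ vehicles of $t$ types on $m$ FIFO tracks of size $\beta$ with little shunting. We analyze it for unit length vehicles, independent uniformly random arrival and departure sequences, type sizes that differ by a factor of at most two, and $t\to\infty$. With high probability, the minimum number of first crossings is $\Theta(t/m)$ for $\ln^5t\le m\le\sqrt t/8$, however large the fleet is. In this range, a randomized polynomial time algorithm and the set partitioning relaxation of Borndörfer and Cardonha are both within a constant factor of the optimum. Shunting disappears once the depot has $n/\beta+C\sqrt t$ tracks, for an absolute constant $C$. Depots without any free position behave differently. If every type has $r$ vehicles, their threshold for shunting-free parking is $t^{(r+2)/(2r+2)}$ tracks when $r$ is bounded or $r\ge\ln t$, and it is within a factor $\sqrt{\ln t}$ of this value otherwise.

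## 1 Introduction

In the VEHICLE POSITIONING PROBLEM (VPP), buses or trams return to a depot in a given order, spend the night on parallel tracks, and leave for a given sequence of trips. Each trip requires a vehicle of a certain type. A vehicle that is due to leave while another one stands in front of it causes *shunting*. The basic questions for a planner are how many tracks are needed to avoid this, and how much shunting remains if there are fewer. One track per type avoids it if the tracks are long enough. In the worst case nothing less will do, and with fewer tracks the amount of shunting grows linearly with the fleet.

Winter and Zimmermann [15] showed that the problem is $\mathcal{NP}$-hard and tested their methods on real and random instances. Gallo and Di Miele [5] and Hamdouni et al. [7] developed integer programming models for bus depots; see Döring et al. [4] for a recent overview. Borndörfer and Cardonha [3] proposed a set partitioning model whose relaxation can be solved in polynomial time if one counts *first crossings*, i.e., conflicts between neighbors on a track. They proved that its bound is positive on a special family of instances. They also observed that their large instances needed little or no shunting, while small ones with many types could enforce it. If all vehicles have different types, the VPP amounts to sorting a permutation with parallel queues. This case was studied by Tarjan [14], and with an objective like first crossings by Boysen and Emde [2]. A random permutation needs $\Theta(\sqrt n)$ queues of unlimited size, see Hammersley [8] and Jiang, Li, and Vitányi [10]. For repeated types, Kiwi, Loebl, and Matoušek [11] showed that the longest common subsequence of two long random words over a large alphabet of $t$ letters has length about $2n/\sqrt t$. This describes the best single track. It does not say whether all vehicles can be parked that efficiently at the same time, and we know of no earlier result that does.

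We answer these questions for independent uniformly random sequences and type sizes that differ by a factor of at most two. The following statements hold with probability tending to one as $t\to\infty$, uniformly in the size of the fleet.

- For $\ln^5t\le m\le\sqrt t/8$, the minimum number of first crossings is $\Theta(t/m)$. A randomized polynomial time algorithm attains this order, and the relaxation of [3] certifies it (Corollary 1).
- The number of tracks of unlimited size needed to avoid shunting is $\Theta(\sqrt t)$. In other words, the two words can be *partitioned* into $\Theta(\sqrt t)$ common subsequences (Corollary 2). For tracks of size $\beta$, a number of $n/\beta+O(\sqrt t)$ suffices (Theorem 3).
- If every type has exactly $r$ vehicles and $n=m\beta$, shunting is unavoidable for $m\ll t^{(r+2)/(2r+2)}$. It is avoidable for $m\gg t^{(r+2)/(2r+2)}$, provided that $r$ is bounded or $r\ge\ln t$. For other $r$ we lose a factor of at most $\sqrt{\ln t}$ (Theorem 4).

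All single period test instances in [3] have $m$ dividing $n$, which motivates the last setting.

The main difficulty is that the arrivals and departures of a type with $r$ vehicles drift apart by about $\sqrt r$ vehicles over time, so they cannot be matched locally. We therefore fold the time axis into a three-dimensional grid. There, two random samples can be matched with displacements of bounded typical size, by results of Ajtai, Komlós, and Tusnády [1] and Talagrand [13]. Translations of a grid preserve its lexicographic order, a fact familiar from queue layouts [16], so each displacement needs only a few tracks. The rare exceptional vehicles are then absorbed by exchanging trips along the passes of a radix sort.

The closest technique is that of Groenland et al. [6]. They group the edges of a planar random matching by displacement in order to decompose two random permutations into order-isomorphic parts, up to logarithmic factors from the optimum. The idea of absorption goes back to Rödl, Ruciński, and Szemerédi [12], and radix sorting is standard in freight classification, see Jacob et al. [9].

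## 2 The Vehicle Positioning Problem with Random Sequences

We use the single period model of [3]. A *fleet* consists of $n$ vehicles of unit length, of which $r_\tau\ge1$ have type $\tau$, $\tau=1,\dots,t$. The arrival sequence $\mathcal A$ and the departure sequence $\mathcal D$ are words that contain each letter $\tau$ exactly $r_\tau$ times. All arrivals take place before the first departure. The depot has $m$ FIFO tracks of size $\beta$, where $m\beta\ge n$.

A *pair* $(a,d)$ consists of an arrival and a departure of the same type. Two pairs *cross* if their arrivals and their departures occur in opposite orders. A *plan* puts every arrival and every departure into exactly one pair, and every pair on a track, where the pairs stand in order of arrival. A crossing between neighbors on a track is a *first crossing*. A *solution* is a plan with at most $m$ tracks and at most $\beta$ pairs on each. Let $V$ be the minimum number of first crossings of a solution. Shunting can be avoided if and only if $V=0$.

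A *chain* is a set of pairs that increases strictly in both arrival and departure. It corresponds to a common subsequence of $\mathcal A$ and $\mathcal D$. Let $\chi$ be the minimum number of tracks in a plan whose tracks are all chains. We have $\chi\le t$, because each type can be put on a *uniform* track of its own. If the pairs are given, the number of chains is determined by the following classical result [14].

**Theorem 1.** (Tarjan) *A set of pairs with distinct arrivals and distinct departures can be partitioned, in polynomial time, into as many chains as the largest number of mutually crossing pairs in the set.*

The worst case serves as a benchmark.

**Proposition 1.** *For all $r$ and $t$, there is an instance with $r$ vehicles of each type such that $\chi=t$ and $V\ge r(t-m)$.*

*Proof.* Let $\mathcal A$ consist of $r$ copies of the word $t,t-1,\dots,1$, and let $\mathcal D$ be sorted increasingly. In every plan, the $t$ pairs arriving in one copy cross mutually. On $m$ tracks, they produce at least $t-m$ first crossings. ☐

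In a *random instance*, $\mathcal A$ and $\mathcal D$ are independent uniformly random orderings of a given fleet. Equivalently, all arrivals and departures receive independent uniform *times* in $[0,1)$, on separate axes for the evening and the morning. An algorithm can generate such times from the two words by drawing and sorting uniform numbers.

A fleet is *balanced* if there is an integer $r\ge1$ with $r\le r_\tau\le2r$ for all $\tau$. Then $rt\le n\le2rt$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 The Set Partitioning Bound

A *configuration* $q$ is a sequence of $|q|\le\beta$ pairs with increasing arrivals, and $c_q$ is its number of first crossings. As in the formulation $(\mathbf X'')$ of [3], a departure may occur repeatedly in $q$, but not twice in a row. The linear relaxation is

$$
\begin{array}{llll}
(\mathbf X'')&\min&\sum_q c_qx_q\\
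\text{(i)}&&\sum_{q\ni a}x_q=1&\forall a\in\mathcal A\\
\text{(ii)}&&\sum_{q\ni d}x_q\ge1&\forall d\in\mathcal D\\
\text{(iii)}&&\sum_qx_q\le m\\
&&x_q\ge0&\forall q.
\end{array}
$$

Its value $V_{LP}$ satisfies $V_{LP}\le V$. We bound it with the usual first moment estimate for common subsequences. Let $\rho=\max_\tau r_\tau$, and let $\mathcal D^g$ be the concatenation of $g$ copies of $\mathcal D$.

**Proposition 2.** *Let $n'\le n$ and $\ell\ge4\sqrt{gn'\rho}$. In a random instance, the first $n'$ letters of $\mathcal A$ and the word $\mathcal D^g$ have a common subsequence of length $\ell$ with probability at most $2^{-\ell}$.*

*Proof.* Fix $\mathcal D$ and assume $\ell\le n'$. Any $\ell$ given positions of $\mathcal A$ carry prescribed types with probability at most $\rho^\ell/(n(n-1)\cdots(n-\ell+1))$. The probability in question is therefore at most
$$
\binom{n'}{\ell}\binom{gn}{\ell}\frac{\rho^\ell}{n(n-1)\cdots(n-\ell+1)}\le\frac{(gn'\rho)^\ell}{(\ell!)^2}\le\Big(\frac{e^2gn'\rho}{\ell^2}\Big)^\ell\le2^{-\ell}.\qquad ☐
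$$

**Theorem 2.** *With probability at least $1-2^{1-4\sqrt n}$, a random instance satisfies*
$$V_{LP}\ge\frac n{16\rho m}-m$$
*for all $m$ and $\beta$. For a balanced fleet, this is at least $t/(32m)-m$.*

*Proof.* Apply Proposition 2 with $n'=n$ and $g=\lfloor\ell^2/(16n\rho)\rfloor$ for every $\ell\ge4\sqrt{n\rho}$. The exceptional probabilities add up to at most $2^{1-4\sqrt n}$.

The types of a configuration $q$ form a common subsequence of $\mathcal A$ and $\mathcal D^{c_q+1}$. Outside the exceptional event, we thus have $c_q+1\ge|q|^2/(16n\rho)$ for all $q$; for $|q|<4\sqrt{n\rho}$ this is trivial. Constraints (i) give $\sum_q|q|x_q=n$. By (iii) and the Cauchy–Schwarz inequality, $\sum_q|q|^2x_q\ge n^2/m$. Hence $\sum_qc_qx_q\ge n/(16\rho m)-m$. For a balanced fleet, $n/\rho\ge t/2$. ☐

## 4 Track Construction

We now construct solutions that match this bound. The track size is ignored until Section 4.4.

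### 4.1 Matching One Type

Let $L$ be a power of two. We call the elements of $Z=\{0,\dots,L-1\}^3$ *cells*. A matching edge from cell $z$ to cell $z'$ has the *shift* $\sigma=z'-z\in\mathbb Z^3$. We measure shifts on the torus, by $|\sigma|=\min_{y\in\mathbb Z^3}\|\sigma-Ly\|_\infty$. Each residue class modulo $L$ contains at most eight shifts, so at most $8(2R+1)^3$ shifts have $|\sigma|\le R$. Put $b=1.01$.

Stronger tail bounds than the following are known [13]. We include a short proof by the halving method of [1].

**Proposition 3.** *Consider two independent samples, each consisting of $s\ge L^3$ independent uniform cells. A randomized polynomial time algorithm finds a perfect matching between them such that:*

1. *the expected sum of $b^{|\sigma|}$ over all edges is at most $3s$;*
2. *for all $z$ and $\sigma$, the expected number of edges from $z$ with shift $\sigma$ is at most $3sL^{-3}b^{-|\sigma|}$.*

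*Proof.* Translate both samples by the same uniformly random vector modulo $L$. Compute a perfect matching of minimum cost $\sum b^{|\sigma|}$ with a deterministic algorithm, and translate back. The law of the result is invariant under translations modulo $L$. Hence the second claim follows from the first, and it remains to bound the minimum cost.

Identify the cells with the unit cubes of $[0,L)^3$. Halve this cube repeatedly, cycling through the three axes. Level $i$ has $2^i$ boxes, and the boxes of level $K=3\log_2L$ are the cells. Let $\nu_i$ be the probability measure that is uniform within each box of level $i$ and gives it the fraction of the first sample that lies in it.

Consider a box of level $i$ with $N\ge1$ sample points, of which $N_1$ and $N_2$ lie in its two halves. Let $y$ be its side length along the axis that is halved next, so that $y/2\le2^{(K-i)/3}$. Along this axis, map $[0,yN_1/N]$ and $[yN_1/N,y]$ increasingly and affinely onto the two halves. This moves every point by at most $(y/2)|N_1-N_2|/N$. Together, these maps transport $\nu_i$ to $\nu_{i+1}$. Let $X_0$ be uniform on the cube and independent of the samples, and let $X_1,\dots,X_K$ be its successive images.

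The point $X_i$ depends on the sample only through the counts of level $i$, and it falls into a box with probability proportional to its count. For the box containing $X_i$, the variable $N-1$ is therefore binomial with parameters $s-1$ and $2^{-i}$. Given $N$, the difference $N_1-N_2$ is a sum of $N$ independent signs. For $j\ge1$, the standard moment bounds
$$
\mathbb E\big[(N_1-N_2)^{2j}\mid N\big]\le(2j-1)!!\,N^j,\qquad
\mathbb EN^{-j}\le\mathbb E\frac{j!}{N(N+1)\cdots(N+j-1)}\le\frac{j!}{(s2^{-i})^j}
$$
and $s\ge2^K$ show that $(N_1-N_2)/N$ has $2j$-th moment norm at most $2j\,2^{-(K-i)/2}$. By Minkowski's inequality, the same norm of $\|X_K-X_0\|_\infty$ is at most $2j\sum_{i\ge1}2^{-i/6}\le18j$.

Construct $X'_K$ in the same way from $X_0$ and the second sample. The maximum-norm distance $\Delta$ between the cells of $X_K$ and $X'_K$ satisfies $\mathbb E\Delta^{2j}\le(37j)^{2j}$. Thus
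$$
\mathbb Eb^\Delta\le2\,\mathbb E\cosh(\Delta/100)\le2\sum_{j\ge0}(37e/200)^{2j}<3.
$$
Given both samples, the joint law of these two cells couples the two empirical distributions. Multiplied by $s$, it yields a fractional perfect matching. Since the assignment polytope is integral, the expected minimum cost is at most $s\,\mathbb Eb^\Delta$. ☐

### 4.2 Parking Most Vehicles

Consider a random instance with a balanced fleet, and fix an integer $k$ with $1\le k\le t$. Let $L$ be the power of two with $L^3\le r<8L^3$.

Cut the departure axis into $L^3$ equal *slots*, labeled by the cells in lexicographic order. Cut the arrival axis into $k$ equal *segments*, and cut each segment into $L^3$ equal slots labeled in the same way. The cell of a vehicle, its segment (for arrivals), and its position within its slot are independent and uniform.

Pair the arrivals and departures of each type by Proposition 3, independently for different types and using only their cells. We will use the following observation twice.

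> (∗) If two pairs arrive in the same segment, have the same shift, and depart in different slots, then they do not cross.

Indeed, $z$ precedes $z'$ lexicographically if and only if $z+\sigma$ precedes $z'+\sigma$.

Call a track *segment-ordered* if no two of its pairs that arrive in the same segment cross. Such a track has at most $k-1$ first crossings, and it remains segment-ordered when pairs are removed. Put $R=\lceil4\ln t/\ln b\rceil$, and assume that $t$ is large.

**Proposition 4.** *One can compute in polynomial time a set $U$ of pairs such that all other pairs have $|\sigma|\le R$ and fit on $C(\sqrt{t/k}+\ln^4t)$ segment-ordered tracks. With probability at least $1-C/t$, we have $|U|<r/t$.*

*Proof.* For $|\sigma|\le R$, a *group* consists of the pairs with a given arrival segment, a given arrival cell $z$, and shift $\sigma$. Fix a group, and let $N$ be its size.

Let $B_\tau$ count the arrivals of type $\tau$ with cell $z$. Let $M_\tau$ count those among them with shift $\sigma$, and let $N_\tau$ count those in the group. The variable $B_\tau$ is binomial with mean at most $16$. Proposition 3 gives $\mathbb EM_\tau\le48b^{-|\sigma|}$. Hence
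$$
\mathbb E(e^{M_\tau}-1)\le\big(\mathbb P(M_\tau\ge1)\,\mathbb Ee^{2B_\tau}\big)^{1/2}\le C_1b^{-|\sigma|/2}
$$
for an absolute constant $C_1$. Given $M_\tau$, the variable $N_\tau$ is binomial with parameters $M_\tau$ and $1/k$. By convexity,
$$\mathbb E[e^{N_\tau}\mid M_\tau]=\Big(1+\frac{e-1}k\Big)^{M_\tau}\le1+\frac{e^{M_\tau}-1}k.$$
The types are independent, so Markov's inequality for $e^N$ gives
$$
\mathbb P(N>n_\sigma)\le t^{-10},\qquad\text{where }\ n_\sigma=C_1\frac tk\,b^{-|\sigma|/2}+10\ln t.
$$

Put $\ell_\sigma=\lceil5\sqrt{n_\sigma}+10\ln t\rceil$, and call the group *bad* if it contains $\ell_\sigma$ mutually crossing pairs. The positions within the slots have not been used so far. The pairs of the group therefore form a uniformly random permutation. Given $N\le n_\sigma$, the group is bad with probability at most
$$\binom N{\ell_\sigma}\frac1{\ell_\sigma!}\le\Big(\frac{e^2n_\sigma}{\ell_\sigma^2}\Big)^{\ell_\sigma}\le e^{-\ell_\sigma}\le t^{-10}.$$
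Altogether, it is bad with probability at most $2t^{-10}$.

Let $U$ consist of the pairs with $|\sigma|>R$ and the pairs in bad groups. By Proposition 3, the expected number of the former is at most $3nt^{-4}$. Since $N\le\sum_\tau B_\tau$, we have $\mathbb EN^2\le Ct^2$. By the Cauchy–Schwarz inequality, each group contributes at most $Ct^{-4}$ to $\mathbb E|U|$. There are at most $8kL^3(2R+1)^3\le Cn\ln^3t$ groups. Thus $\mathbb E|U|\le Cnt^{-3}\le Crt^{-2}$, and Markov's inequality bounds $|U|$ as claimed.

For each shift $\sigma$ with $|\sigma|\le R$, open $\ell_\sigma$ tracks. Split every group with this shift that is not bad into at most $\ell_\sigma$ chains by Theorem 1, and put its $i$-th chain on the $i$-th of these tracks. By (∗), the tracks are segment-ordered. Their number is
$$
\sum_{|\sigma|\le R}\ell_\sigma\le C\sqrt{t/k}\,\sum_\sigma b^{-|\sigma|/4}+CR^3\ln t\le C\big(\sqrt{t/k}+\ln^4t\big).\qquad ☐
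$$

### 4.3 Absorbing the Remaining Vehicles

The set $U$ can be arbitrarily large compared with $t$. To park it, we let its vehicles take over other trips. The vehicles displaced in this way take over further trips, and so on, until the trips of $U$ are reached.

**Proposition 5.** *There is an absolute constant $C_0$ with the following property. For a random instance with a balanced fleet and $1\le k\le t$, a randomized polynomial time algorithm finds, with probability at least $1-C/t$, a plan with at most $C_0(\sqrt{t/k}+\ln^4t)$ tracks and at most $k-1$ first crossings on each.*

*Proof.* For bounded $t$, the probability bound is vacuous if $C$ is large enough. So let $t$ be large, and assume that $|U|<r/t$ in Proposition 4. If $r\le t$, then $U$ is empty and we are done. Let $r>t$.

Form $W=\lfloor L^3/\omega\rfloor\ge r/(16\omega)$ disjoint *windows* of $\omega=\lceil2\ln t\rceil$ consecutive departure slots. A window misses a given type with probability at most $(1-\omega/L^3)^r\le t^{-2}$. With probability at least $1-2/t$, at least $W/2$ windows therefore contain departures of all types. Put $g=\lceil\log_2t\rceil$. For large $t$ we have $2g|U|\le W/2$. Hence at least $(2g-1)|U|$ windows contain all types and no departure of $U$. Call them *free*.

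Let $u_0$ be the word formed by the types of the arrivals of $U$, and let $u_{2g}$ be the word formed by the types of its departures. These words have the same letter counts. Encode the types by $g$ bits. Radix sort turns either word into the same sorted word in $g$ passes, each of which stably separates the letters according to one bit. Run the passes for $u_0$ forward and those for $u_{2g}$ backward. This gives words $u_0,u_1,\dots,u_{2g}$ and type-preserving bijections $\varphi_i$ from the positions of $u_{i-1}$ to those of $u_i$. For each $i$, the positions of $u_{i-1}$ split into two *classes* on which $\varphi_i$ is increasing.

Take one departure from each of $(2g-1)|U|$ free windows, in order of time, so that the chosen departures spell $u_1u_2\cdots u_{2g-1}$. Let $E_i$ be the part that spells $u_i$, and let $E_{2g}$ consist of the departures of $U$. Dissolve all pairs that contain a departure of $E_1,\dots,E_{2g}$, and form new pairs as follows.

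- The $p$-th arrival of $U$ serves departure number $\varphi_1(p)$ of $E_1$.
- For $1\le i<2g$, the former partner of the $p$-th departure of $E_i$ serves departure number $\varphi_{i+1}(p)$ of $E_{i+1}$.

This respects the types and covers every released arrival and departure exactly once.

The new pairs of the first kind form two chains, one for each class. For those of the second kind, open one track for each combination of $i$, class, and former shift $\sigma$. Here $|\sigma|\le R$, since the former pairs were not in $U$. Consider two vehicles on such a track that arrive in the same segment. Their former departures lie in different slots, so by (∗) these departures are in the order of the arrivals. The map $\varphi_{i+1}$ preserves this order on the class. The new tracks are therefore segment-ordered, and there are at most $2+32g(2R+1)^3\le C\ln^4t$ of them. ☐

### 4.4 Track Sizes

First crossings are local, which makes it cheap to restore the size constraint.

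**Proposition 6.** *A plan with $m'\le m$ tracks and $F$ first crossings can be turned, in polynomial time, into a solution with at most $F+2m'$ first crossings. If $m\ge m'+n/\beta$, the number of first crossings does not increase.*

*Proof.* While some track holds more than $\beta$ pairs and one of the $m-m'$ additional tracks is empty, move the first $\beta$ pairs of the former to the latter. This creates no first crossing. If $m-m'\ge n/\beta$, the process ends with a solution.

Otherwise, all additional tracks may be filled while some track $S$ still holds more than $\beta$ pairs. Since $m\beta\ge n$, some track $S'$ then holds fewer than $\beta$. Choose an arrival time and exchange the parts of $S$ and $S'$ that arrive after it. As this time moves through the evening, the new size of $S$ changes from $|S'|$ to $|S|$ in unit steps. We can therefore make it exactly $\beta$. The exchange creates at most two new neighborhoods, hence at most two first crossings. Tracks with exactly $\beta$ pairs are never changed again, so at most $m'$ exchanges are needed. ☐

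**Theorem 3.** *Consider a random instance with a balanced fleet, where $t$ exceeds an absolute constant. With probability at least $1-C/t$, a randomized polynomial time algorithm finds a solution*

1. *with at most $C(t/m+\sqrt t)$ first crossings, if $m\ge\ln^5t$;*
2. *without crossings, if $m\ge n/\beta+C\sqrt t$.*

*Proof.* For the first claim, apply Proposition 5 with $k=\lceil4C_0^2t/m^2\rceil$. For large $t$, we have $k\le t$ and $C_0\ln^4t\le m/2$. The plan therefore has $m'\le\min\{m,C\sqrt t\}$ tracks and at most $m(k-1)\le4C_0^2t/m$ first crossings. Now apply Proposition 6. For the second claim, take $k=1$ and use the last statement of Proposition 6. ☐

Together with Theorem 2, this determines the order of the optimum.

**Corollary 1.** *For a balanced fleet and $\ln^5t\le m\le\sqrt t/8$, a random instance satisfies*
$$
\frac t{64m}\le V_{LP}\le V\le\frac{Ct}m
$$
*with probability at least $1-C/t$. The upper bound is attained by the algorithm of Theorem 3.*

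**Corollary 2.** *For a balanced fleet, a random instance satisfies $\sqrt t/6\le\chi\le C\sqrt t$ with probability at least $1-C/t$. For an arbitrary fleet,*
$$
\mathbb E\chi\le C\sum_{y\ge0}\big|\{\tau:2^y\le r_\tau<2^{y+1}\}\big|^{1/2}.
$$

*Proof.* The lower bound is Theorem 2 with $\beta=n$ and $m=\chi$. The upper bound is Proposition 5 with $k=1$. Since $\chi\le t$ always holds, it also gives $\mathbb E\chi\le C\sqrt t$ for every balanced fleet. In an arbitrary fleet, the types with $2^y\le r_\tau<2^{y+1}$ form a random instance with a balanced fleet. Park these instances separately. ☐

## 5 Full Depots

We now assume that every type has exactly $r$ vehicles and that $n=tr=m\beta$. Every track must then be filled completely. This creates a new obstruction: a vehicle that arrives very early and leaves very late may not belong to any chain of $\beta$ pairs. We will show that this obstruction leads to the threshold
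$$
m^*=t^{\frac12+\frac1{2r+2}}=t^{\frac{r+2}{2r+2}}.
$$

### 5.1 Completing Chains

We first give a deterministic condition under which chains can be regrouped into full tracks. Let the pairs of a plan be partitioned into *blocks*, where block $B$ consists of $N(B)$ pairs in $\chi(B)$ chains. Two blocks are *comparable* if all pairs of one precede all pairs of the other, in both arrival and departure. Chains from two comparable blocks can be joined to a single chain.

Suppose that two comparable blocks $H$ and $T$ are designated as *roots*. Suppose also that every other block has a *parent* that is comparable with it, and that following parents always leads to a root. For a parent or root $P$, let $w(P)$ be the sum of $\chi$ over $P$, its children, and, if $P$ is a root, the other root.

**Proposition 7.** *If $\beta$ divides $n$ and $N(P)\ge3\beta w(P)$ for every parent and root $P$, then the pairs can be partitioned into chains of exactly $\beta$ pairs.*

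*Proof.* To *finish* a chain, cut it into pieces of $\beta$ pairs and a remainder. If the remainder is not empty, complete it to $\beta$ pairs from one chain of a comparable block. This takes fewer than $\beta$ pairs from that chain.

Finish the chains of all blocks other than the roots, treating children before parents and taking the completions from the parent. While a block $P$ serves its children, it retains at least $\beta\chi(P)$ pairs. One of its chains is therefore always long enough.

Afterwards, each root retains at least $3\beta s$ pairs, where $s=\chi(H)+\chi(T)$. We perform two further steps.

1. Finish every nonempty chain with fewer than $\beta$ pairs, using a chain of the other root that has at least $2\beta$ pairs.
2. In the root with fewer remaining chains, split off new chains of $\beta$ pairs from chains with at least $2\beta$ pairs, until both roots have equally many chains.

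In these steps, the original chains of $H$ lose at most $\beta\chi(H)$ pairs by being finished. They lose at most $\beta\chi(T)$ pairs by completions and splittings, because each of these can be charged to a different chain of $T$. So they retain at least $2\beta s$ pairs, and one of them always has at least $2\beta$. The same holds for $T$. Both steps can thus be carried out.

Now all chains have at least $\beta$ pairs. List them alternately from $H$ and $T$, and finish each one using the next. The last one leaves no remainder, because $\beta$ divides $n$. ☐

### 5.2 The Threshold

**Theorem 4.** *Consider random instances with $r$ vehicles of each type and $n=m\beta$, where $t\to\infty$ and $r$ and $m$ may depend on $t$.*

1. *If $m/m^*\to0$, then $\mathbb P(V=0)\to0$.*
2. *If $m/(\sqrt r\,m^*)\to\infty$, or if $r\ge\ln t$ and $m/m^*\to\infty$, then $\mathbb P(V=0)\to1$.*

*Proof of 1.* Fix $\kappa\ge1$ and put $\delta=(\kappa/t)^{1/(r+1)}$, so that $t^{-1/2}\le\delta\le1$ for large $t$. With probability at least $\delta^{r+1}=\kappa/t$, a given type has all its arrivals before time $\delta$ and some departure after time $1-\delta$. Hence, with probability at least $1-e^{-\kappa}$, every plan contains a pair $(a,d)$ that arrives before $\delta$ and departs after $1-\delta$.

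With probability $1-o(1)$, at most $2\delta n$ arrivals occur before $\delta$, and at most $2\delta n$ departures occur after $1-\delta$. Apply Proposition 2 with $g=1$ to the first arrivals and, symmetrically, to the last departures. With probability $1-o(1)$, a chain through $(a,d)$ has at most $4\sqrt{2\delta nr}$ pairs up to $(a,d)$, and at most as many from $(a,d)$ on.

On these events, $V=0$ implies $\beta\le12n\sqrt{\delta/t}$, and therefore $m\ge m^*/(12\kappa)$. This fails for large $t$. Thus $\limsup\mathbb P(V=0)\le e^{-\kappa}$, and $\kappa$ is arbitrary. ☐

*Proof of 2.* Fix $0<\varepsilon\le1/16$. Choose $\delta=2^{-h}$ with
$$\tfrac12\varepsilon t^{-1/(r+1)}<\delta\le\varepsilon t^{-1/(r+1)}.$$
Cut both time axes into $2h$ intervals, with lengths $\lambda_1,\dots,\lambda_{2h}$ equal to
$$
\delta,\ \delta,\ 2\delta,\ 4\delta,\ \dots,\ \tfrac14,\ \tfrac14,\ \dots,\ 4\delta,\ 2\delta,\ \delta,\ \delta.
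$$
Block $B=(i,j)$ consists of the pairs that arrive in interval $i$ and depart in interval $j$. Its *area* is $\mu(B)=\lambda_i\lambda_j$. Times in the first or last interval are *extreme*, and the blocks $(1,2h)$ and $(2h,1)$ are the *corners*.

*Step 1: emptying the corners.* Number the arrivals and departures of each type from $1$ to $r$, independently of their times, and pair equal numbers. Call a pair *safe* if neither of its times is extreme. Within each type, let the $p$-th corner pair exchange departures with the $p$-th safe pair, for as long as there are safe pairs. The resulting pairs do not lie in a corner.

The number of extreme times of a type is at least $r$ plus its number of corner pairs minus its number of safe pairs. So a corner pair can remain only if the type has more than $r$ extreme times. This has probability at most
$$\binom{2r}{r+1}(2\delta)^{r+1}\le(8\delta)^{r+1}\le64\varepsilon^2/t.$$
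Both corners are thus empty with probability at least $1-64\varepsilon^2$. From now on, we only consider the other blocks.

*Step 2: the sizes of the blocks.* Let $Y$ be the number of pairs of a fixed type in block $B$ after the exchanges, and write $\mu=\mu(B)$. We claim that
$$
r\mu/2\le\mathbb EY\le2r\mu.\tag{1}
$$
Before the exchanges, the mean is $r\mu$, and each corner contains $\delta^2r$ pairs of the type in expectation. Given which pairs are safe and which lie in each corner, the safe pairs are independent and uniform on $[\delta,1-\delta)^2$. A block with no extreme interval therefore loses at most $2\delta^2r\cdot2\mu\le r\mu/2$ pairs in expectation. A block with exactly one extreme interval, say $(1,j)$, gains at most $\delta^2r\cdot2\lambda_j\le r\mu$. There are no other changes, which proves (1).

The types are independent, and $Y\le r$. So $N(B)$ has mean at least $n\mu/2$ and variance at most $2tr^2\mu$. Chebyshev's inequality gives
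$$
\mathbb P\big(N(B)<n\mu/4\big)\le32/(t\mu).\tag{2}
$$

*Step 3: the number of chains.* The exchanges depend only on the intervals in which the times lie. Given these intervals, the arrivals and departures of a block form a random instance of their own. We pair them anew, with the minimum number $\chi(B)$ of chains. Corollary 2 and Jensen's inequality give
$$
\mathbb E\chi(B)\le C\sqrt t\sum_{y\ge0}\mathbb P(2^y\le Y<2^{y+1})^{1/2}.\tag{3}
$$
By (1) and Markov's inequality, the $y$-th probability is at most $2r\mu2^{-y}$. Hence
$$
\mathbb E\chi(B)\le C\sqrt{n\mu(B)}.\tag{4}
$$

If $r\ge\ln t$, there is a second bound. In this case $\delta\ge\varepsilon/6$, so all areas are bounded below in terms of $\varepsilon$. Write $C_\varepsilon$ for constants that depend only on $\varepsilon$. By Chebyshev's inequality, the following events hold together for a given type, before the exchanges, with probability at least $1-C_\varepsilon/r$:

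- there are at most $r/4$ corner pairs;
- at least $r/4$ of the first $\lfloor r/2\rfloor$ pairs are safe;
- at least $r\mu/4$ of the last $\lceil r/2\rceil$ pairs lie in $B$.

The pairs in the last item are then not exchanged, so $Y\ge r\mu/4$. The terms of (3) with $2^{y+1}\le r\mu/4$ thus add up to at most $\sqrt{C_\varepsilon/r}\,\log_2r$. Since $Y\le r$, at most $\log_2(8/\mu)+1$ other terms are nonzero. Therefore
$$
\mathbb E\chi(B)\le C_\varepsilon\sqrt t\qquad\text{if }r\ge\ln t.\tag{5}
$$

*Step 4: the parents.* Take the roots $H=(h,h)$ and $T=(h+1,h+1)$. The parent of any other block $(i,j)$ is defined as follows.

| Block $(i,j)$ | Parent |
|---|---|
| $i,j\le h$ | $T$ |
| $i,j>h$ | $H$ |
| $2\le i\le h<j$ | $(i-1,h)$ |
| $i=1$ and $h<j<2h$ | $(h+1,j+1)$ |
| $2\le j\le h<i$ | $(h,j-1)$ |
| $j=1$ and $h<i<2h$ | $(i+1,h+1)$ |

Every block is comparable with its parent and reaches a root in at most two steps. Every parent $P$ has one side of length $1/4$. Since the lengths $\lambda_i$ are geometric,
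$$
\sum_P\mu(P)^{-1}\le C/\delta,\qquad\sum_P\mu(P)^{-1/2}\le C/\sqrt\delta,\qquad\sum_i\sqrt{\lambda_i}\le C.
$$
By (2), all parents satisfy $N(P)\ge n\mu(P)/4$, except with probability at most $C/(t\delta)\le C/(\varepsilon\sqrt t)$.

The children of a parent $P$ other than a root share an arrival or departure interval of length at most $8\mu(P)$. So (4) gives $\mathbb Ew(P)\le C\sqrt{n\mu(P)}$. The same bound holds for the roots, by summing (4) over all blocks. By Markov's inequality and $n=m\beta$, the probability that some parent has $3\beta w(P)>n\mu(P)/4$ is at most
$$
\sum_P\frac{12\,\mathbb Ew(P)}{m\,\mu(P)}\le\frac Cm\sqrt{\frac n\delta}\le\frac{C\sqrt r\,m^*}{m\sqrt\varepsilon}.
$$
If $r\ge\ln t$, the number of blocks is bounded in terms of $\varepsilon$, and (5) bounds the same sum by $C_\varepsilon\sqrt t/m$. Under either hypothesis of the theorem, the sum tends to zero.

Proposition 7 therefore applies with probability at least $1-64\varepsilon^2-o(1)$. It yields $m$ chains of $\beta$ pairs each, i.e., $V=0$. As $\varepsilon$ is arbitrary, the claim follows. ☐

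The case $r=1$ is a statement about permutations.

**Corollary 3.** *Let $\beta$ divide $n$. The probability that a uniformly random permutation of $n$ elements can be partitioned into increasing subsequences of length $\beta$ tends to one if $\beta/n^{1/4}\to0$, and to zero if $\beta/n^{1/4}\to\infty$.*

## 6 Conclusions

For random sequences and balanced fleets with many types, the need for shunting is governed by the number of types rather than by the number of vehicles. For $\ln^5t\le m\le\sqrt t/8$, the optimum has order $t/m$. It can then be approximated within a constant factor in polynomial time, with the set partitioning relaxation as a certificate. With $O(\sqrt t)$ spare tracks, shunting can be avoided altogether. Full depots with a bounded number of vehicles per type need polynomially more than $\sqrt t$ tracks.

These results are asymptotic, and our constants are too large to give useful estimates for a particular depot. We have not determined the optimum for $m<\ln^5t$. For full depots with unbounded $r<\ln t$, a gap of order $\sqrt r$ remains between the two parts of Theorem 4. We also leave open whether $\chi=O(\sqrt t)$ holds with high probability for every fleet, balanced or not.
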